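# A Sharp Sobolev Threshold for the Consistency of Modal Clustering

Claude

*Autonomous unpublished manuscript*

**Abstract.** The known consistency results for plug-in modal clustering assume that the derivatives of the density estimator converge uniformly. This paper determines how far that assumption can be relaxed. First, in any dimension, a uniformly consistent estimator whose Laplacian converges in $L^1_{\rm loc}$ gives a consistent clustering once its insignificant modes are pruned. The density need not be a Morse function, and its second derivatives need only be locally integrable. Second, in dimension $d\ge2$, convergence in the Sobolev space $W^{s,p}$, added to uniform convergence and the correct number of modes, guarantees consistency if and only if $s\ge2$ or $s>1+(d-1)/p$. Below this threshold, and for $d\ge3$, the estimated clusters may converge to any partition that assigns each point to a mode reachable from it uphill, even if every critical point is estimated without error.

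*Key words and phrases:* Clustering consistency, distance in measure, gradient flow, modal clustering, Sobolev space.

## 1. Introduction

Modal clustering places two points in the same group when the paths of steepest ascent of the density lead them to the same mode (Fukunaga and Hostetler, 1975). In practice the density is replaced by an estimator, and the basic question is what the estimator must get right for the groups to be right.

Chacón (2015) made this question precise by describing the population clusters of a Morse density and introducing two distances between clusterings. His Theorem 4.1 states that, for a compactly supported univariate Morse density, almost sure uniform convergence of the first two derivatives yields the correct number of clusters and consistency in both distances. He left open the multivariate case and the treatment of degenerate or nonsmooth densities, for which he suggested mollification.

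The multivariate Morse case has since been studied in some depth. Arias-Castro, Mason and Pelletier (2016) proved the convergence of gradient lines, and Azizyan et al. (2015) bounded the clustering risk. Chen, Genovese and Wasserman (2017) bounded the displacement of the cluster boundaries under a further geometric condition. Arias-Castro and Qiao (2022) established the consistency of a range of hill-climbing methods, and Zhang and Chen (2026) obtained rates for a gradient-guided version of density peak clustering. Degenerate modes are discussed in Arias-Castro and Qiao (2021, Section 4.2). As far as we know, all the available guarantees for the estimated gradient flow rest on uniform convergence of the gradient, and usually of the Hessian too.

Density derivative estimators, however, are commonly designed and tuned with integrated losses (Chacón and Duong, 2013; Sasaki et al., 2018). Such a loss hardly notices an error confined to a thin set, whereas an ascent path is itself a thin set. So it is not clear whether an integrated loss says anything about the clusters. Sobolev embedding gives a positive answer only at the price of a number of derivatives that grows with the dimension.

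We show that two derivatives, controlled in mean, suffice in every dimension. In fact only the Laplacian is involved, and the density may be degenerate and nonsmooth. We then identify exactly the Sobolev norms that guarantee consistency, including the borderline cases.

The tools come from analysis. The positive result adapts the theory of flows of Sobolev vector fields due to DiPerna and Lions (1989), whose stability theory for transport equations already allows the divergences to converge merely in $L^1$. We use the logarithmic estimates of Crippa and De Lellis (2008) in the $W^{1,1}$ form of Jabin (2010); see also Bouchut and Crippa (2013), and Ambrosio, Colombo and Figalli (2015) for the local theory. The negative result squeezes mass onto curves and then transports it. This strategy was used by Jerrard and Maor (2019) to show that some Sobolev distances between diffeomorphisms vanish. Their vector fields depend on time, whereas ours must be autonomous gradients with no new zeros.

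Section 2 defines the population clusters of a nonsmooth density. Section 3 contains the consistency theorem and its application to kernel estimators, and Section 4 gives the exact threshold. Section 5 discusses what remains open. All the proofs are collected in the Appendix.

## 2. Population Clusterings Without the Morse Condition

Let $P$ be a distribution on $\mathbb R^d$ with density $f$. For two clusterings $\mathscr C=\{C_i\}$ and $\mathscr D=\{D_j\}$, the distances of Chacón (2015) are
$$d_P(\mathscr C,\mathscr D)=\tfrac12\min_\pi\sum_iP(C_i\triangle D_{\pi(i)}),$$
$$d_H(\mathscr C,\mathscr D)=\max\Big\{\max_i\min_jP(C_i\triangle D_j),\ \max_j\min_iP(C_i\triangle D_j)\Big\}.$$
In $d_P$, the shorter list is padded with empty sets and $\pi$ ranges over permutations.

A *mode* is a local maximum with a positive value. If $g$ is a $C^2$ function vanishing at infinity, the *$g$-path* from $x$ is the solution of
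$$\gamma_x'(t)=\nabla g(\gamma_x(t)),\qquad\gamma_x(0)=x.$$
It exists for all times, since $\int|\gamma_x'|^2\le2\|g\|_\infty$. The domain of attraction of a mode is the set of points whose paths converge to it. When there are finitely many modes and their domains cover $P$-almost every point, these domains form the modal clustering $\mathscr C(g)$.

For the true density we assume much less smoothness.

**(F1)** The density $f$ is continuous, vanishes at infinity and has finitely many modes $m_1,\dots,m_r$. Its weak derivatives up to order two are locally integrable on $\Omega=\{f>0\}\setminus\{m_1,\dots,m_r\}$.

Now $\nabla f$ may be unbounded, and it is defined only almost everywhere, so individual paths lose their meaning. Following the idea behind regular Lagrangian flows, we work with families of paths that do not concentrate on null sets.

A *bundle* with base $A\subset\Omega$ is a Borel map $X\colon[0,T]\times A\to\Omega$ with three properties. Its range lies in a compact subset of $\Omega$. Each $X(\cdot,x)$ is an absolutely continuous solution of $\gamma'=\nabla f(\gamma)$ starting at $x$. Finally, for some $L<\infty$,
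$$\int_A\int_0^T\varphi(X(t,x))\,dt\,dx\le L\int\varphi\qquad\text{for all Borel }\varphi\ge0.\tag{2.1}$$
By (2.1), a change in the version of $\nabla f$ affects only a null subset of $A$. The bundle *ends in* $V$ if $X(T,A)\subset V$.

Say that a Borel subset of $\Omega$ is *attracted* by $m_k$ if, for every neighborhood $V$ of $m_k$, it is covered up to a null set by countably many bases of bundles ending in $V$. Countable unions of attracted sets are attracted, so there is a largest one up to null sets. We denote it by $C_k$. It is shown in the Appendix that the sets $C_k$ are essentially disjoint. Our second assumption only says that they form a clustering.

**(F2)** $P(C_1\cup\dots\cup C_r)=1$.

The population goal is then $\mathscr C_0=\{C_1,\dots,C_r\}$. If $f$ is $C^2$ on $\Omega$, its paths are unique and its flow satisfies (2.1) on compact sets, so $C_k$ is the usual domain of attraction. In particular, Morse densities vanishing at infinity and having finitely many modes satisfy both assumptions. The assumptions also allow degenerate modes, cusps at the modes and degenerate saddles that attract no mass. No bound on $\Delta f$ is imposed.

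## 3. Consistency Under Mean Convergence

An estimator whose Hessian does not converge uniformly may have spurious modes, which have to be discarded if the number of clusters is to be recovered. We use a simple form of pruning by persistence (Chazal et al., 2013).

Let $g$ be $C^2$ and vanish at infinity, and let $\tau>0$. A *summit* is a connected component of a set $\{g>c\}$, with $c>0$, on which the maximum of $g$ equals $c+\tau$. Distinct summits are disjoint: if two of them meet, the one with the larger $c$ is contained in the other, and comparing the maxima shows that the levels agree. In each summit select one maximizer of $g$, and call it a *prominent mode*.

The *pruned clustering* $\mathscr C^\tau(g)$ assigns $x$ to the prominent mode $m$ that minimizes $\limsup_{t\to\infty}|\gamma_x(t)-m|$, with ties broken in a fixed order. In words, each point climbs as usual and then joins the nearest prominent mode. If $\mathscr C(g)$ is defined and all the modes are prominent, then $\mathscr C^\tau(g)=\mathscr C(g)$.

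**Theorem 3.1.** *Let $d\ge1$ and let $f$ satisfy (F1) and (F2). Let $\hat f_n$ be $C^2$ estimators vanishing at infinity such that, with probability one:*

**(E1)** *$\varepsilon_n=\|\hat f_n-f\|_\infty\to0$;*

**(E2)** *for some $w\in L^1_{\rm loc}(\Omega)$, we have $\int_K(-\Delta\hat f_n-w)_+\to0$ for every compact $K\subset\Omega$.*

*There is $a>0$, depending only on $f$, with the following property. If $2\varepsilon_n<\tau_n\le a$ for all large $n$ and $\widehat{\mathscr C}_n=\mathscr C^{\tau_n}(\hat f_n)$, then, with probability one:*

*(a) $\widehat{\mathscr C}_n$ has exactly $r$ clusters for all large $n$.*

*(b) $d_P(\widehat{\mathscr C}_n,\mathscr C_0)\to0$ and $d_H(\widehat{\mathscr C}_n,\mathscr C_0)\to0$.*

*(c) If each $m_k$ has a fixed neighborhood in which $\hat f_n$ eventually has only one critical point, then the unpruned domain of attraction $\widetilde C_{n,k}$ of that point satisfies $P(\widetilde C_{n,k}\triangle C_k)\to0$.*

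Condition (E2) holds if $\Delta\hat f_n\to\Delta f$ in $L^1_{\rm loc}(\Omega)$. It also holds if the Laplacians are merely bounded below by a common constant. Nothing is assumed about the gradient or the rest of the Hessian.

Pruning is unnecessary when $\mathscr C(\hat f_n)$ is defined and has $r$ clusters, since by (a) all the modes are then prominent. Part (c) applies when the modes are nondegenerate and the Hessians converge uniformly near them. Thus, for the unpruned clustering to be consistent in measure, the uniform convergence required in the univariate theorem is needed only in arbitrarily small neighborhoods of the modes.

For kernel estimators, the usual bandwidth condition for estimating the Hessian in mean square is enough for the whole class of densities.

**Corollary 3.2.** *Let $f$ satisfy (F1) and (F2). Let $\hat f_n$ be the kernel estimator based on an i.i.d. sample from $P$, with kernel $\phi(x)=\phi_0(|x|^2)$, where $\phi_0$ is $C^2$ with compact support and $\int\phi=1$. If the bandwidths satisfy $h_n\to0$ and $nh_n^{d+4}\to\infty$, then (E1) and (E2) hold. Hence (a) and (b) hold for every fixed threshold in $(0,a]$. If $f$ is Hölder continuous of some order, which need not be known, they also hold for $\tau_n=1/|\log h_n|$.*

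Theorem 3.1 also applies to the deterministic functions $\phi_h*f$ as $h\to0$, for any compactly supported $C^2$ mollifier. Their pruned clusterings therefore converge to $\mathscr C_0$, whichever mollifier is used. For our class of densities, this justifies a pruned version of the definition suggested by Chacón (2015, Section 5).

## 4. The Sobolev Threshold

We now ask whether a weaker norm would do. For $1\le p<\infty$ and noninteger $s>0$, the norm of $W^{s,p}$ adds to that of $W^{\lfloor s\rfloor,p}$ the seminorm
$$[v]_{\sigma,p}=\Big(\iint\frac{|v(x)-v(y)|^p}{|x-y|^{d+\sigma p}}\,dx\,dy\Big)^{1/p},\qquad\sigma=s-\lfloor s\rfloor,$$
of the derivatives of order $\lfloor s\rfloor$. Convergence in $W^{s,p}_{\rm loc}$ means convergence on every ball.

Throughout this section, $d\ge2$ and $f$ is a fixed positive $C^\infty$ Morse density that vanishes at infinity and has a finite number $r\ge2$ of modes. An *approximation of order $(s,p)$* is a sequence of $C^2$ densities $g_n$ vanishing at infinity, with $\mathscr C(g_n)$ defined, that converges to $f$ uniformly and in $W^{s,p}_{\rm loc}$. Statements about estimators follow by applying the results to each realization.

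**Theorem 4.1.** *Let $s>0$ and $1\le p<\infty$. The following are equivalent:*

*(i) $s\ge2$ or $s>1+(d-1)/p$.*

*(ii) For every approximation of order $(s,p)$, the clusters of $\mathscr C(g_n)$ can be merged into $r$ groups that converge to $\mathscr C_0$ in $d_P$ and $d_H$.*

*(iii) For every approximation of order $(s,p)$ in which each $g_n$ has $r$ modes, $\mathscr C(g_n)\to\mathscr C_0$ in $d_P$ and $d_H$.*

The threshold is the same for every such $f$. For squared losses, that is, $p=2$, the condition is $s>3/2$ in the plane and $s\ge2$ in all higher dimensions. By comparison, uniform convergence of the gradient follows from Sobolev embedding only when $s>1+d/2$. Note also that $s=1$ is never sufficient. A vanishing integrated squared error of the gradient does not guarantee consistency, even together with uniform convergence of the density and the correct number of modes.

Below the threshold, much more can go wrong than a displacement of the boundaries. Let $R_k$ be the set of points that can be joined to $C_k$ by a $C^1$ curve along which $f$ has a positive derivative. This set is open and contains $C_k\setminus\{m_k\}$.

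**Theorem 4.2.** *Let $d\ge3$ and suppose that (i) fails. Let $A_1,\dots,A_r$ be any Borel partition of $\mathbb R^d$ with $P(A_k\setminus R_k)=0$ for all $k$. Then there is an approximation of order $(s,p)$ consisting of $C^\infty$ Morse densities $g_n$, with exactly the same critical points and modes as $f$, such that*
$$P(C_k(g_n)\triangle A_k)\to0,\qquad k=1,\dots,r.$$
*Here $C_k(g_n)$ is the domain of attraction of $m_k$ for $g_n$.*

For an example, take an equal mixture of two normal densities with identity covariance and well separated means. Below the level of the saddle the level sets are connected, so every point there can reach either mode uphill. The limiting clusters can then divide that entire region in any measurable way, and may for instance exchange the two true labels throughout it. No merging rule can repair this, because there are no spurious modes to merge.

## 5. Discussion

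The consistency of modal clustering depends on how strongly the estimated flow can compress probability mass. If the Laplacian is controlled in mean, the flow cannot gather much mass onto the thin sets where the gradient is badly estimated. With fewer than two derivatives, almost all the mass can be gathered onto finitely many curves. What matters then is whether the norm detects errors along a curve, and this happens exactly when $s>1+(d-1)/p$.

The negative results describe what can be deduced from convergence in a norm. They do not assert that any particular estimator behaves in this way, although they give a reason to include a second-order term in losses meant for clustering.

Two questions remain. Densities with creases along hypersurfaces have second derivatives that are measures, so they fall outside (F1). Also, our results give no rates, which would require quantitative assumptions on the time that paths take to approach the modes.

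## Appendix: Proofs

We write $|A|$ for Lebesgue measure and $v^-=(-v)_+$. The letter $C$ without a subscript denotes a constant that may change from line to line.

### A.1 Stability of Bundles

The following is a local variant of the stability results cited in the Introduction. It assumes no uniform bound on the compression of the approximating flows.

**Proposition A.1.** *Let $b\in W^{1,1}_{\rm loc}(\Omega;\mathbb R^d)$, and let $X$ be a bundle of solutions of $\gamma'=b(\gamma)$ with base $A$. Let $b_n$ be complete $C^1$ vector fields on $\mathbb R^d$ with flows $X_n$. Suppose that $b_n\to b$ in $L^1_{\rm loc}(\Omega)$ and that, for some $w\in L^1_{\rm loc}(\Omega)$, we have $(-\operatorname{div}b_n-w)_+\to0$ in $L^1_{\rm loc}(\Omega)$. Then $\max_{t\le T}|X_n(t,x)-X(t,x)|\to0$ in measure on $A$.*

*Proof.* We may take $w\ge0$. Choose $\rho\in(0,1]$ so that the closed $3\rho$-neighborhood $K$ of the range of $X$ lies in $\Omega$.

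For a ball $B\subset K$, the mean $b_B$ satisfies
$$|b(x)-b_B|\le C\int_B|\nabla b(z)|\,|x-z|^{1-d}\,dz$$
for almost every $x\in B$ (Gilbarg and Trudinger, 2001, Lemma 7.16). Discard one null set so that this holds for all balls with rational center and radius.

Let $x,y$ lie outside that null set, with $y$ in the range of $X$ and $0<|x-y|\le\rho$. Apply the inequality at $x$ and at $y$, in a rational ball that contains both and has diameter at most $2|x-y|$. Given $\Lambda,\delta>0$, put $\psi=(|\nabla b|-\Lambda)_+1_K$. For $z$ in the ball we have $\delta+|x-z|\le2(\delta+|x-y|)$, and likewise at $y$. Therefore
$$\frac{|b(x)-b(y)|}{\delta+|x-y|}\le C\Lambda+J(x)+J(y),\tag{A.1}$$
where
$$J(x)=C\int_{|z-x|\le2}\frac{\psi(z)\,dz}{|x-z|^{d-1}(\delta+|x-z|)},\qquad\|J\|_1\le C\|\psi\|_1\log(1+2/\delta).$$

Fix $M>1$. Let $\theta_n(x)$ be the first time $t\le T$ at which
$$|X_n(t,x)-X(t,x)|=\rho\qquad\text{or}\qquad\int_0^t(\operatorname{div}b_n)^-(X_n(t',x))\,dt'=M,$$
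with $\theta_n(x)=T$ if there is none. For $t\le\theta_n(x)$ we have $X_n(t,x)\in K$, and Liouville's formula shows that the Jacobian of $X_n(t,\cdot)$ at $x$ is at least $e^{-M}$. A change of variables gives
$$\int_A\int_0^{\theta_n}\varphi(X_n)\,dt\,dx\le Te^M\int_K\varphi,\qquad\varphi\ge0.\tag{A.2}$$
By (2.1) and (A.2), for almost every $x$ both paths avoid the discarded null set at almost every time before $\theta_n$.

Put $D_n=\max_{t\le\theta_n}|X_n-X|$. Differentiating $\log(1+|X_n-X|/\delta)$ and using (A.1),
$$\log(1+D_n/\delta)\le\int_0^{\theta_n}\Big\{\frac{|b_n-b|(X_n)}\delta+C\Lambda+J(X_n)+J(X)\Big\}dt.$$
Integrate over $A$. For every $\eta>0$, (2.1) and (A.2) yield
$$\limsup_n|\{D_n>\eta\}|\le\frac{C\Lambda T|A|+C(Te^M+L)\|\psi\|_1\log(1+2/\delta)}{\log(1+\eta/\delta)}.$$
Let $\delta\to0$ and then $\Lambda\to\infty$, so that $\|\psi\|_1\to0$. This proves that $D_n\to0$ in measure.

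It remains to show that stopping is rare. We have
$$\int_0^{\theta_n}(\operatorname{div}b_n)^-(X_n)\,dt\le\int_0^Tw(X)\,dt+Y_n,$$
where
$$Y_n=\int_0^{\theta_n}\big\{(-\operatorname{div}b_n-w)_+(X_n)+|w(X_n)-w(X)|\big\}\,dt.$$
The first term of $Y_n$ tends to zero in $L^1(A)$ by (A.2). So does the second. This is clear from $D_n\to0$ if $w$ is continuous, and the general case follows by approximating $w$ in $L^1(K)$ and using (2.1) and (A.2). Hence
$$\limsup_n|\{\theta_n<T\}|\le\Big|\Big\{\int_0^Tw(X)\,dt\ge M-1\Big\}\Big|\le\frac{L\|w\|_{L^1(K)}}{M-1}.$$
Since $M$ is arbitrary, the proof is complete. ∎

### A.2 Proof of Theorem 3.1

Fix a realization satisfying (E1) and (E2), and take $w\ge0$.

*Neighborhoods of the modes.* The modes are strict local maxima, because there are finitely many of them. Choose $\varrho>0$, smaller than a quarter of the distance between any two modes, such that $f<f(m_k)$ on $\bar B(m_k,\varrho)\setminus\{m_k\}$ for every $k$. Then choose $a>0$ such that $f<f(m_k)-4a$ on $\partial B(m_k,\varrho)$.

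Let $U_k$ and $U_k'$ be the components containing $m_k$ of $\{f>f(m_k)-4a\}$ and $\{f>f(m_k)-a\}$, respectively. Both lie in $B(m_k,\varrho)$, and $\varrho$ may be taken as small as we wish. We have the following trapping property:
$$\text{if }\|g-f\|_\infty<a,\text{ a }g\text{-path that enters }U_k'\text{ never leaves }U_k.\tag{A.3}$$
Indeed, $g$ is nondecreasing along the path, it exceeds $f(m_k)-2a$ on $U_k'$, and it is below $f(m_k)-3a$ on $\partial U_k$.

*Counting the summits.* Suppose that $2\varepsilon_n<\tau_n\le a$, and let $S$ be a summit of $\hat f_n$ at level $c$. Then $f\le c+\varepsilon_n$ on $\partial S$, while $f\ge c+\tau_n-\varepsilon_n>c+\varepsilon_n$ somewhere in $S$. So $S$ contains a mode of $f$, and there are at most $r$ summits.

Conversely, let $c=\max_{\bar U_k}\hat f_n-\tau_n$. Then $c>f(m_k)-2a>0$, and $\hat f_n<c$ on $\partial U_k$. The component of $\{\hat f_n>c\}$ through a maximizer in $\bar U_k$ is therefore a summit contained in $U_k$. Thus there are exactly $r$ prominent modes, one in each $U_k$.

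Let $H_{n,k}$ be the set of points whose $\hat f_n$-paths enter $U_k'$. By (A.3) and the choice of $\varrho$, these sets are disjoint, and $H_{n,k}$ is contained in the $k$th pruned cluster $\widehat C_{n,k}$. In particular, that cluster contains $U_k'$ and has positive probability. This proves (a).

*Convergence of the gradients.* Let $e_n=\hat f_n-f$ and $0\le\zeta\in C_c^\infty(\Omega)$. The quantity
$$\int\zeta|\Delta\hat f_n|=\int\hat f_n\Delta\zeta+2\int\zeta(\Delta\hat f_n)^-$$
is bounded by (E1) and (E2), and hence so is $\int\zeta|\Delta e_n|$. The identity $\Delta(e^2/2)=|\nabla e|^2+e\Delta e$, applied to mollifications of $e_n$, gives in the limit
$$\int\zeta|\nabla e_n|^2\le\varepsilon_n\int\zeta|\Delta e_n|+\tfrac12\varepsilon_n^2\int|\Delta\zeta|\to0.$$
So Proposition A.1 applies with $b=\nabla f$ and $b_n=\nabla\hat f_n$.

*Conclusion.* If a bundle with base $A$ ends in the open set $U_k'$, the proposition gives $|A\setminus H_{n,k}|\to0$. Countably many such bases cover $C_k$ up to a null set, so
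$$P(C_k\setminus H_{n,k})\to0.\tag{A.4}$$
We have not yet used (F2). Applying (A.4) to mollifications of $f$, which satisfy (E1) and (E2), shows that the sets $C_k$ are essentially disjoint, as claimed in Section 2.

Under (F2), disjointness of the estimated clusters gives
$$P(\widehat C_{n,k}\triangle C_k)\le\sum_jP(C_j\setminus H_{n,j})\to0.$$
This proves (b). It also shows that $P(C_k)\ge P(U_k')>0$.

For (c), take $\varrho$ so small that the closed balls lie in the given neighborhoods. A path confined to $\bar U_k$ accumulates only at critical points, so it converges to the only one available. Hence $H_{n,k}\subset\widetilde C_{n,k}$, and the same bound applies. ∎

### A.3 Proof of Corollary 3.2

Write $h=h_n$. For all large $n$ we have $h\ge n^{-1/(d+4)}$. For a bounded density and a kernel of the stated form, Theorem 1 of Einmahl and Mason (2005) gives, almost surely,
$$\|\hat f_n-\mathbb E\hat f_n\|_\infty=O\big(\{\log n/(nh^d)\}^{1/2}\big).$$
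This is $o(1/|\log h|)$. The bias tends to zero uniformly because $f$ is uniformly continuous, and it is bounded by a positive power of $h$ if $f$ is Hölder continuous. This proves (E1) and the statements about the thresholds.

Let $K\subset\Omega$ be compact. For small $h$ we have $\mathbb E\Delta\hat f_n=\phi_h*\Delta f$ on $K$, and this converges to $\Delta f$ in $L^1(K)$. Moreover, $\operatorname{Var}\Delta\hat f_n(x)\le C/(nh^{d+4})$. So $Z_n=\int_K|\Delta\hat f_n-\Delta f|$ satisfies $\mathbb EZ_n\to0$.

Changing one observation changes $Z_n$ by at most $2\|\Delta\phi\|_1/(nh^2)$. The bounded differences inequality (McDiarmid, 1989) then bounds the probability that $Z_n>\mathbb EZ_n+\eta$ by $\exp(-\eta^2nh^4/C)$. This is summable, because $nh^4\ge n^{d/(d+4)}$ for large $n$. Exhausting $\Omega$ by countably many compact sets proves (E2). ∎

### A.4 Sufficiency in Theorem 4.1

From now on $f$ is as in Section 4. We take $\varrho$ so small that $\bar B(m_k,\varrho)\subset C_k$. In particular, $m_k$ is the only critical point in $\bar U_k$.

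Assume (i). Let $C_{n,k}'$ be the union of the clusters of $g_n$ whose modes lie in $C_k$, and add any remaining clusters to the first group. To prove (ii), it suffices to show that $P(C_k\setminus C_{n,k}')\to0$. If $s\ge2$, then (E1) and (E2) hold, and this follows from (A.3) and (A.4).

Otherwise, $\sigma=s-1\in(0,1)$ and $\sigma p>d-1$. For $x\in C_k\setminus\bar U_k$, let $V(x)$ be the time at which the $f$-path from $x$ reaches $\partial U_k$. The crossing is transversal, so $V$ is smooth, and $\nabla V\cdot\nabla f=-1$. For $c>0$, the set $D(c)=\bar U_k\cup\{V\le c\}$ is the image of $\bar U_k$ under the flow at time $-c$. It is compact, its boundary is $\{V=c\}$, and it increases to $C_k$ as $c\to\infty$.

Fix $c$ and let $K=\{c\le V\le c+1\}$. Let $K'$ be a ball containing all the unit balls centered in $K$. Put $v_n=\nabla g_n-\nabla f$ and
$$\mu_n(B)=\int_B\int_B\frac{|v_n(x)-v_n(y)|^p}{|x-y|^{d+\sigma p}}\,dx\,dy.$$
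Choose positive numbers $\eta_n\to0$ with $\mu_n(K')\le\eta_n^2$. Let $F_n$ be the set of $x\in K$ such that $\mu_n(B(x,\rho))>\eta_n\rho$ for some $\rho\le1$.

By the Vitali covering lemma, $F_n$ is covered by the fivefold enlargements of disjoint balls of this kind. Their radii add up to at most $\mu_n(K')/\eta_n\le\eta_n$. Since $V$ is Lipschitz on $K$, the set $V(F_n)$ has outer measure at most $C\eta_n$. So for large $n$ there is $c_n\in[c,c+1]$ such that $\{V=c_n\}$ misses $F_n$.

If $x\in K\setminus F_n$ and $\rho\le1$, Hölder's inequality shows that the means of $v_n$ over $B(x,\rho)$ and $B(x,\rho/2)$ differ by at most
$$C\{\rho^{\sigma p-d}\mu_n(B(x,\rho))\}^{1/p}\le C\eta_n^{1/p}\rho^{(\sigma p-d+1)/p}.$$
The exponent of $\rho$ is positive and $v_n$ is continuous. Summing over dyadic radii therefore gives
$$\sup_{K\setminus F_n}|v_n|\le C\|v_n\|_{L^p(K')}+C\eta_n^{1/p}\to0.$$
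Consequently, for large $n$, we have $\nabla V\cdot\nabla g_n<0$ on $\{V=c_n\}$, and no $g_n$-path leaves $D(c_n)\subset C_k$. Thus $D(c)\subset C_{n,k}'$ up to a null set. Letting $c\to\infty$ proves (ii).

Finally, (ii) implies (iii), since $r$ clusters can form $r$ nonempty groups only if none are merged. ∎

### A.5 Turning an Arc into a Path

In the remaining proofs, (i) fails. By increasing $s$ if necessary, we may assume that
$$0<\sigma=s-1<1,\qquad\sigma\le(d-1)/p.$$
Write $\|e\|_*=\|e\|_\infty+\|e\|_1+\|e\|_{W^{s,p}(\mathbb R^d)}$. We shall construct positive functions $f+e$ with $e\in C_c^\infty$ and $\|e\|_*$ arbitrarily small. Normalizing them to have integral one does not change their clusters and produces an approximation of order $(s,p)$.

**Lemma A.2.** *Let $G$ be $C^\infty$, and let $\Gamma\colon[0,\ell]\to\mathbb R^d$ be a smooth unit-speed arc with $\nabla G(\Gamma)\cdot\Gamma'>0$. Let $\zeta\colon(0,\ell)\to[0,1]$ be smooth with compact support. For every $\lambda>0$ there is $\tilde e\in C_c^\infty$, supported within distance $\lambda$ of $\Gamma(\operatorname{supp}\zeta)$, such that:*

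*(a) $\|\tilde e\|_*<\lambda$.*

*(b) $G+\tilde e$ has no critical point in $\operatorname{supp}\tilde e$.*

*(c) $\nabla(G+\tilde e)$ is a positive multiple of $\Gamma'(\theta)$ at every point $\Gamma(\theta)$ where either $\zeta(\theta)=1$ or $\nabla G$ is parallel to $\Gamma'(\theta)$.*

*Proof.* The arc is embedded, since $G$ increases along it. Use tubular coordinates $x=\Gamma(\theta)+\sum_i\xi_i\nu_i(\theta)$, where $\nu_1,\dots,\nu_{d-1}$ is a smooth orthonormal normal frame. Set
$$H(\theta,\xi)=\zeta(\theta)\{G(\theta,0)-G(\theta,\xi)\},\qquad\tilde e=\beta(|\xi|)H.$$
Here $\beta$ is smooth, takes values in $[0,1]$, equals one near zero and vanishes beyond a small radius.

Since $H(\theta,0)=0$, we have $\partial_\theta(G+\tilde e)=\partial_\theta G(\theta,0)+O(|\xi|)$, uniformly in $\beta$. This is positive in a thin tube, which gives (b). On the arc the coordinate frame is orthonormal, and the gradient of $G+\tilde e$ has components $(\partial_\theta G,(1-\zeta)\partial_\xi G)$. This gives (c).

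For (a), first take $\beta(u)=\beta_0(u/\rho)$ with $\beta_0$ fixed. Then $|\tilde e|\le C\rho$, $|\nabla\tilde e|\le C$ and $|\nabla^2\tilde e|\le C/\rho$, on a support of volume at most $C\rho^{d-1}$. The bound $\|v(\cdot+y)-v\|_p\le\min\{2\|v\|_p,|y|\|\nabla v\|_p\}$ implies $[v]_{\sigma,p}\le C\|v\|_p^{1-\sigma}\|\nabla v\|_p^\sigma$. Hence
$$\|\tilde e\|_{W^{s,p}}\le C\rho^{(d-1)/p-\sigma}.$$
If $\sigma<(d-1)/p$, it is enough to take $\rho$ small.

In the case of equality, $p=(d-1)/\sigma>1$, so $W^{s,p}$ is reflexive. As $\rho\to0$, our functions are bounded in this space and tend to zero in $L^p$, so they tend to zero weakly. By Mazur's lemma, finite convex combinations of them, with all radii as small as we wish, have arbitrarily small norm. Such a combination is again of the form $\beta(|\xi|)H$ with an admissible $\beta$. ∎

We shall also use *flow charts*. Near any regular point of $f$ there are smooth coordinates $(y,z)\in\mathbb R^{d-1}\times\mathbb R$ with
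$$z=f,\qquad\nabla y_i\cdot\nabla f=0.$$
They are obtained by letting $y$ record where the $f$-path meets a fixed level surface. A *box* is a set $Q\times[z_0,z_3]$ in such a chart, with $Q$ a closed cube.

### A.6 Proof of Theorem 4.2

Fix $\varepsilon\in(0,a)$ and $\alpha\in(\sigma,1)$. We construct $g=f+e$ with $\|e\|_*<\varepsilon$ and $P(C_k(g)\triangle A_k)\le4\varepsilon$ for all $k$.

*Step 1: Boxes.* Choose compact sets $K_k\subset A_k\cap R_k$ with total probability greater than $1-\varepsilon$. Choose disjoint open sets $O_k\supset K_k$ whose closures are compact subsets of $R_k$.

An uphill curve ending in $C_k$ can be prolonged along the flow into $U_k'$ and smoothed, and its small translates are still uphill. By compactness, there is $c_0>0$ such that every point of $\bar O_k$ is joined to $U_k'$ by a smooth unit-speed curve $\Gamma$ with $\nabla f\cdot\Gamma'\ge3c_0$. In particular, $|\nabla f|\ge3c_0$ on $\bar O_k$.

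Cover $\bigcup_kK_k$, except for probability $\varepsilon$, by finitely many disjoint boxes, each contained in some $O_k$. This can be done by taking finitely many charts and successively filling most of the uncovered part of each one with closed coordinate cubes. A box in $O_k$ is given the label $k$.

*Step 2: Gathering the mass.* In each box choose levels $z_0<z_1<z_2<z_3$, with $z_1$ close to $z_3$, and a smooth function $\chi\ge0$, not identically zero, with support in $(z_1,z_2)$.

Given $\delta\in(0,1)$, to be fixed below, fill most of the interior of $Q$ with finitely many disjoint closed balls $\bar B(y_j,\delta_j)$, where $\delta_j\le\delta$. The index $j$ runs over the balls of all the boxes. Over the $j$th ball write $u=|y-y_j|/\delta_j$. The distribution $P$ has a bounded density in each box. So we can fix $z_1$ and $u_1<1$, independently of $\delta$, such that for sufficiently full packings the cylinders
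$$Z_j=\{u\le u_1,\ z_0\le z\le z_1\}$$
cover the boxes except for probability $\varepsilon$.

Take a smooth $\omega\colon[0,\infty)\to[0,1]$ that equals one on $[0,u_1]$ and has support in $[0,1)$. For $0<\kappa<u_1$, set
$$\Psi_\kappa(u)=-\int_u^\infty v^\alpha\omega(v)\{1-\omega(v/\kappa)\}\,dv.$$
This function is nonpositive, nondecreasing and constant near zero. It vanishes near $[1,\infty)$, and for $u\ge\kappa$ it does not depend on $\kappa$. The gradient and Hessian of $y\mapsto\Psi_\kappa(|y|)$ are bounded by $|y|^\alpha$ and $C|y|^{\alpha-1}$, respectively. So this function is bounded in $C^{1,\alpha}$ uniformly in $\kappa$.

For $\Lambda>0$, define
$$G^\kappa=f-\Lambda\delta_j^2\chi(z)\Psi_\kappa(u)$$
over the $j$th ball in its box, and $G^\kappa=f$ elsewhere. Then $G^\kappa\ge f$ is smooth. The perturbations have disjoint supports, so $\|G^\kappa-f\|_{C^{1,\alpha}}\le C\Lambda\delta^{1-\alpha}$. They are supported in a fixed compact set and $\alpha>\sigma$, so also
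$$\|G^\kappa-f\|_*\le C\Lambda\delta^{1-\alpha}.\tag{A.5}$$
The constants do not depend on $\kappa$, $\Lambda$, $\delta$ or the packing.

Since $\nabla u\cdot\nabla z=0$, a $G^\kappa$-path over the $j$th ball satisfies
$$\dot z=|\nabla f|^2\{1-\Lambda\delta_j^2\chi'(z)\Psi_\kappa(u)\},\qquad\dot u=-\Lambda\chi(z)\Psi_\kappa'(u)\,\delta_j^2|\nabla u|^2.$$
The factor $\delta_j^2|\nabla u|^2$ is bounded below by a positive constant that depends only on the boxes. If $\Lambda\delta^2$ is small, then $\dot z$ lies between $|\nabla f|^2/2$ and $2|\nabla f|^2$. Hence $u$ is nonincreasing, and
$$\frac{du}{dz}\le-c_1\Lambda\chi(z)u^\alpha\qquad\text{while }\kappa\le u\le u_1,$$
with $c_1>0$ depending only on the boxes and on $f$.

Choose $\Lambda$ so that $(1-\alpha)c_1\Lambda\int\chi>1$ in every box. Then choose $\delta$ so small that the bounds on $\dot z$ hold, that (A.5) is less than $\varepsilon/2$, and that $|\nabla G^\kappa-\nabla f|\le c_0$. Fix the packing.

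If $u$ stayed above $\kappa$ up to level $z_2$, then $u^{1-\alpha}$ would decrease by more than one, which is impossible. We conclude that, for every $\kappa$,
$$\text{each }G^\kappa\text{-path from }Z_j\text{ reaches the disk }\{u\le\kappa,\ z=z_2\}.\tag{A.6}$$
Let $q_j=(y_j,z_2)$ be the center of this disk. Note that $G^\kappa$ has no critical points in the boxes.

*Step 3: Routes to the modes.* Let $k(j)$ be the label of the box containing $Z_j$. Join $q_j$ to $U'_{k(j)}$ by a smooth unit-speed arc $\Gamma_j$. The arc first follows the $f$-path for a short distance inside the box and then follows a curve from Step 1, with the corner rounded.

As $d\ge3$, curves in general position are disjoint. Make $C^1$-small changes to the arcs outside short initial pieces. We may then assume that they are pairwise disjoint and that they miss all the axes $\{y=y_i,\ z_0\le z\le z_2\}$, except that $\Gamma_j$ starts at $q_j$. We may also retain $\nabla f\cdot\Gamma_j'\ge2c_0$.

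Choose $\kappa_0$ so small that each tube
$$N_j=\{u\le\kappa_0,\ z_0\le z\le z_2\}$$
meets the arcs only at $q_j$, and put $G=G^{\kappa_0}$. For $\kappa\le\kappa_0$ we have $G^\kappa=G$ outside these tubes, and $G^\kappa=f$ near each $q_j$. Thus $G^\kappa=G$ on a fixed neighborhood of the arcs. Also, $\nabla G\cdot\Gamma_j'\ge c_0$.

The points whose $G$-orbits meet an arc lie in finitely many smooth images of two-dimensional sets. They form a null set, again because $d\ge3$. Choose compact sets $E_j\subset Z_j$ that avoid this null set and cover $\bigcup_jZ_j$ except for probability $\varepsilon$. The $G$-paths from the sets $E_j$, followed up to level $z_2$ of their own boxes, form a compact set $E^*$ disjoint from the arcs.

*Step 4: Transporting the mass.* Apply Lemma A.2 to $G$ and each $\Gamma_j$. Take $\zeta=1$ except on the initial piece, where $\nabla G=\nabla f$ is tangent to the arc, and on a final piece contained in $U'_{k(j)}$.

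Take $\lambda$ so small that the supports of the resulting functions $\tilde e_j$ are pairwise disjoint and miss $E^*$, all the tubes $N_i$ and the critical points of $f$. We also require $\sum_j\|\tilde e_j\|_*<\varepsilon/2$ and $f+\sum_j\tilde e_j>0$. For $\kappa\le\kappa_0$, set
$$g=G^\kappa+\sum_j\tilde e_j.$$
Then $g>0$ and $\|g-f\|_*<\varepsilon$. Moreover, $g$ has the same critical points as $f$ and agrees with $f$ near them.

By Lemma A.2(c), the $g$-path from $q_j$ follows $\Gamma_j$ into $U'_{k(j)}$. By continuous dependence on the initial point, the paths from a neighborhood of $q_j$ also enter $U'_{k(j)}$. This neighborhood can be chosen independently of $\kappa$, because $g$ does not depend on $\kappa$ near the arcs. We finally fix $\kappa$ so small that, for every $j$, it contains the disk in (A.6).

Let $x\in E_j$. Up to level $z_2$, the $G^\kappa$-path from $x$ coincides with the $G$-path until it enters $N_j$, and afterwards it stays in $N_j$. It therefore avoids the supports of all the $\tilde e_i$, and so it is also the $g$-path. By (A.6) it reaches the disk, and from there it enters $U'_{k(j)}$. By (A.3) it converges to $m_{k(j)}$.

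Thus every point of $K_k\cap\bigcup_jE_j$ belongs to $A_k\cap C_k(g)$. These sets have total probability greater than $1-4\varepsilon$, which proves the theorem. ∎

### A.7 Necessity in Theorem 4.1

We show that (iii) fails. The regular points of $f$ form a connected set, since $d\ge2$ and the critical points are isolated. This set is covered by the finitely many closed sets $\bar C_k$. After relabeling, there is therefore a regular point $x_0\in\bar C_1\cap\bar C_2$.

*The case $d\ge3$.* A short piece of the $f$-path from $x_0$ ends in $\bar C_2$, and a $C^1$-small change makes it end in $C_2$. So $x_0\in R_2$, and the open set $C_1\cap R_2$ contains a ball $B$. Apply Theorem 4.2 to the partition obtained from $\mathscr C_0$ by moving $B$ from $C_1$ to $C_2$. For every $k$,
$$\lim_nP(C_2(g_n)\triangle C_k)\ge\min\{P(B),P(C_2)\}>0.$$
Hence neither distance tends to zero.

*The case $d=2$.* Take a box $I\times[z_0,z_3]$ containing $x_0$ in its interior. The sets $C_1$ and $C_2$ are open and invariant under the flow. So the interior of $I$ contains disjoint nondegenerate compact intervals $I_1,I_2$ with $I_i\times[z_0,z_3]\subset C_i$. We may suppose that $I_1$ lies to the left of $I_2$.

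Let $y_0=\min I_1$ and $y_2=\max I_2$, and let $y_1$ be an interior point of $I_2$. Choose $z_0<z_1<z_2<z_3$ and a smooth nondecreasing function $\varphi$ that equals $y_0$ for $z\le z_1$ and $y_1$ for $z\ge z_2$.

The function $f$ increases along the arc $y=\varphi(z)$, and both ends of this arc are pieces of $f$-paths. Lemma A.2 therefore gives positive functions $g=f+\tilde e$, with $\|\tilde e\|_*$ arbitrarily small and with the same critical points as $f$, for which the whole arc is a piece of a $g$-path. We may take $\tilde e$ supported in the interior of the box and away from the line $y=y_2$. That line is then also a piece of a $g$-path.

Consider a $g$-path starting in the interior of $B=I_1\times[z_0,z_1]$. It must leave the compact region
$$\{\varphi(z)\le y\le y_2,\ z_0\le z\le z_3\},$$
which contains no critical point. It cannot cross the sides, by uniqueness of paths, nor the bottom, where $\nabla g=\nabla f$ points inward. Hence it leaves through the top, at a point of $C_2$. From then on it lies above the support of $\tilde e$, so it follows the flow of $f$ to $m_2$.

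Thus $C_2(g)$ contains almost all of $B\subset C_1$, and by (A.3) it also contains $U_2'\subset C_2$. For every $k$,
$$P(C_2(g)\triangle C_k)\ge\min\{P(B),P(U_2')\}>0,$$
and this bound does not depend on $\tilde e$. So (iii) fails in this case too. ∎

## References

Ambrosio, L., Colombo, M. and Figalli, A. (2015). Existence and uniqueness of maximal regular flows for non-smooth vector fields. *Arch. Ration. Mech. Anal.* **218** 1043–1081.

Arias-Castro, E., Mason, D. and Pelletier, B. (2016). On the estimation of the gradient lines of a density and the consistency of the mean-shift algorithm. *J. Mach. Learn. Res.* **17** 1–28.

Arias-Castro, E. and Qiao, W. (2021). An asymptotic equivalence between the mean-shift algorithm and the cluster tree. arXiv:2111.10298.

Arias-Castro, E. and Qiao, W. (2022). Clustering by hill-climbing: Consistency results. arXiv:2202.09023.

Azizyan, M., Chen, Y.-C., Singh, A. and Wasserman, L. (2015). Risk bounds for mode clustering. arXiv:1505.00482.

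Bouchut, F. and Crippa, G. (2013). Lagrangian flows for vector fields with gradient given by a singular integral. *J. Hyperbolic Differ. Equ.* **10** 235–282.

Chacón, J. E. (2015). A population background for nonparametric density-based clustering. *Statist. Sci.* **30** 518–532.

Chacón, J. E. and Duong, T. (2013). Data-driven density derivative estimation, with applications to nonparametric clustering and bump hunting. *Electron. J. Stat.* **7** 499–532.

Chazal, F., Guibas, L. J., Oudot, S. Y. and Skraba, P. (2013). Persistence-based clustering in Riemannian manifolds. *J. ACM* **60** Art. 41.

Chen, Y.-C., Genovese, C. R. and Wasserman, L. (2017). Statistical inference using the Morse–Smale complex. *Electron. J. Stat.* **11** 1390–1433.

Crippa, G. and De Lellis, C. (2008). Estimates and regularity results for the DiPerna–Lions flow. *J. Reine Angew. Math.* **616** 15–46.

DiPerna, R. J. and Lions, P.-L. (1989). Ordinary differential equations, transport theory and Sobolev spaces. *Invent. Math.* **98** 511–547.

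Einmahl, U. and Mason, D. M. (2005). Uniform in bandwidth consistency of kernel-type function estimators. *Ann. Statist.* **33** 1380–1403.

Fukunaga, K. and Hostetler, L. D. (1975). The estimation of the gradient of a density function, with applications in pattern recognition. *IEEE Trans. Inform. Theory* **21** 32–40.

Gilbarg, D. and Trudinger, N. S. (2001). *Elliptic Partial Differential Equations of Second Order*. Springer, Berlin.

Jabin, P.-E. (2010). Differential equations with singular fields. *J. Math. Pures Appl.* **94** 597–621.

Jerrard, R. L. and Maor, C. (2019). Vanishing geodesic distance for right-invariant Sobolev metrics on diffeomorphism groups. *Ann. Global Anal. Geom.* **55** 631–656.

McDiarmid, C. (1989). On the method of bounded differences. In *Surveys in Combinatorics* 148–188. Cambridge Univ. Press, Cambridge.

Sasaki, H., Kanamori, T., Hyvärinen, A., Niu, G. and Sugiyama, M. (2018). Mode-seeking clustering and density ridge estimation via direct estimation of density-derivative-ratios. arXiv:1707.01711.

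Zhang, Y. and Chen, Y.-C. (2026). Gradient-guided density peak clustering. arXiv:2610.01050.
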